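# Optimal Proximal Splitting for the Gradient Flow of a Sum of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Douglas–Rachford splitting (FDR), due to Chari, Jang, Ryu, and Açıkmeşe, minimizes the sum of a convex and a strongly convex function with the optimal squared error $\mathcal O(1/N^2)$. We ask how much of this acceleration survives when the goal is the gradient flow of the sum rather than its limit. For that task the Lie–Trotter formula has squared error $\mathcal O(1/N)$. We present Fast Lie–Trotter splitting, which attains $\mathcal O(1/N^{4/3})$ without any smoothness, and we prove that no deterministic method with two proximal oracles does better. The bounds match in all problem parameters up to absolute constants.

## 1 Introduction

We study the evolution problem

$$\dot X(t)\in-\partial(f+g)(X(t)),\qquad X(0)=x_0,\tag{1}$$

where $f,g\colon\mathbb R^d\to\mathbb R\cup\{\infty\}$ are closed, convex, and proper, and $g$ is $\mu$-strongly convex with $\mu\ge0$. The functions are accessible only through their separate proximal operators. The standard method is the Lie–Trotter formula

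$$z_{j+1}=\operatorname{prox}_{hf}(\operatorname{prox}_{hg}(z_j)),\qquad h=T/N,$$

whose squared error at time $T$ is $\mathcal O(1/N)$.

If $\mu>0$, then $X(t)$ tends to the minimizer $x_\star$ of $f+g$. Chari, Jang, Ryu, and Açıkmeşe [5] showed that FDR finds $x_\star$ with squared error $\mathcal O(1/N^2)$ and that this is optimal. Douglas–Rachford and Peaceman–Rachford splitting originated as time-stepping schemes, and an implicit time step for (1) is exactly a problem of the kind that FDR solves. This raises the question of how many proximal evaluations the trajectory itself requires.

**Contributions.** Let $V$ bound the initial speed, and let $R$ bound the distance from a dual initialization to the dual trajectory, as defined in Section 1.1. Let $T\in(0,\infty]$, and suppose $\tau=\min\{T,1/\mu\}$ is finite. We prove that the deterministic complexity of approximating $X$ on $[0,T]$ to accuracy $\epsilon$ is

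$$\Theta\left(\frac{V\tau}{\epsilon}+\frac{R\tau}{\epsilon}\sqrt{\frac{V\tau}{\epsilon}}\right).\tag{2}$$

The upper bound comes from a new method, which runs FDR inside each time step with *half* of the available strong convexity. The lower bound comes from a new instance, in which many proximal zero-chains cannot be explored in parallel.

In particular, for $L$-Lipschitz $f$ and $g$, the optimal error at time $T$ is $\Theta(LTN^{-2/3})$. In the setting of [5], the optimal squared error has order $N^{-2}$ for the minimizer and order $N^{-4/3}$ for the path leading to it.

### 1.1 Notation and preliminaries

Write $F=f+g$, and let $\delta_C$ be the indicator function of a set $C$. Recall that $y=\operatorname{prox}_{\gamma f}(z)$ if and only if $(z-y)/\gamma\in\partial f(y)$.

**Fact 1** ([2, Chapter III]). *If $\partial F(x_0)\neq\varnothing$, then (1) has a unique Lipschitz solution on $[0,\infty)$, the inclusion holding almost everywhere. The solution has a right derivative everywhere. If $v(t)$ denotes its norm, then $e^{\mu t}v(t)$ is nonincreasing, and*

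$$F(X(s))-F(X(t))=\int_s^t v^2\qquad(0\le s\le t).$$

For $V>0$ and $R\ge0$, an instance $(f,g,x_0,u_0)$ belongs to $\mathcal P(\mu,V,R)$ if $\partial F(x_0)\ne\varnothing$, $v(0)\le V$, and for almost every $t\geq 0$ there is a vector $U(t)$ with

$$-U(t)\in\partial f(X(t)),\qquad U(t)-\dot X(t)\in\partial g(X(t)),\qquad\|U(t)-u_0\|\le R.\tag{3}$$

The *dual trajectory* $U$ is the time-dependent counterpart of the dual solution $u_\star$ in [5]. If $f$ is $R$-Lipschitz and $u_0=0$, then (3) holds for every $g$ by the subdifferential sum rule. The class also allows both functions to take the value $\infty$.

As in [5], a *deterministic $N$-step prox-prox method* makes at most $2N$ calls to $\operatorname{prox}_{\gamma f}$ or $\operatorname{prox}_{\gamma g}$. The function, stepsize, and query point of each call, as well as the output, may depend arbitrarily on $(x_0,u_0)$, the class parameters, and the earlier answers.

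### 1.2 Time-stepping mechanisms and their rates

**Product formulas.** Kato and Masuda [9] proved convergence of Trotter's formula for convex functions. Under hypotheses that cover Lipschitz $f$, Clément and Maas [6, Proposition 2.7] bound the squared error by a multiple of the mesh size. Varying the stepsizes or the order of the factors cannot improve this rate (Appendix A).

**Implicit Euler.** The iteration $z_{j+1}=\operatorname{prox}_{hF}(z_j)$ has error $\mathcal O(hV)$ [14, 13], but it requires the proximal operator of the sum.

**FDR as an inner solver.** An implicit Euler step minimizes a $(1/h)$-strongly convex sum. For Lipschitz $f$, the guarantee of [5] gives error $\mathcal O(h/n)$ after $n$ inner iterations. Adding these errors over $T/h$ steps gives $\mathcal O(h+1/n)$. At best this is $\mathcal O(N^{-1/2})$, the Lie–Trotter rate again.

### 1.3 Prior works

Lions and Mercier [11] analyzed Douglas–Rachford and Peaceman–Rachford splitting for both stationary and evolution problems. Classical convergence orders are available under additional regularity; see Hansen and Henningsson [8] for linear equations. We know of no earlier published order above $1/2$ for two general nonsmooth convex functions, and of no earlier oracle lower bound for splitting their flow.

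Our upper bound builds on three ideas.

- The inner recursion and its Lyapunov sequence are adapted from FDR [5], which refines the accelerations of Chambolle and Pock [4] and Davis and Yin [7].
- An inner loop that returns a three-point inequality, with the last iterate as the next center and averages in the function values, is a device from Lan's gradient sliding [10].
- The comparison with the flow follows the variational-inequality method of [13, 1].

The gain of $n^2$ from $n$ inner stages also resembles that of Runge–Kutta–Chebyshev methods [15].

Our lower bound uses proximal zero-chains [16, 5] and the resisting oracle technique [12, 3, 5]. Its new ingredient is a clock coordinate that lets each call to $g$ advance at most two chains.

## 2 Fast Lie–Trotter splitting

Fix a time step $h>0$, an integer $n\ge1$, and the dual initialization $u_0$. Given $z\in\mathbb R^d$, compute for $k=1,\dots,n$

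$$\begin{aligned}
y_k&=\operatorname{prox}_{(h/k)g}\!\left(\frac{z+(k-1)x_{k-1}+hu_{k-1}}{k}\right)\\
b_k&=u_{k-1}+\tfrac{k-1}{h}(x_{k-1}-y_k)\\
x_k&=\operatorname{prox}_{(h/k)f}\!\left(y_k-\tfrac hk b_k\right)\\
u_k&=b_k+\tfrac kh(x_k-y_k),
\end{aligned}\tag{FLT}$$

and set $S_{h,n}(z)=x_n$. The terms containing $x_{k-1}$ vanish when $k=1$. *Fast Lie–Trotter splitting* is the iteration $z_{j+1}=S_{h,n}(z_j)$, with the same $u_0$ in every time step.

**Theorem 1.** *For every instance in $\mathcal P(\mu,V,R)$, every $z_0\in\mathbb R^d$, and every $j\ge0$,*

$$\|z_j-X(jh)\|^2\le\|z_0-x_0\|^2+\frac{h^2V^2}{4}+\frac{jh^2R^2}{n^2}.$$

Take $z_0=x_0$ and $K$ time steps of length $T/K$, so that $N=Kn$. Then

$$\|z_K-X(T)\|^2\le T^2\left(\frac{V^2}{4K^2}+\frac{R^2}{Kn^2}\right).\tag{4}$$

The choice $K\approx N^{2/3}$ and $n\approx N^{1/3}$ gives the rate $\mathcal O(N^{-4/3})$. A graded mesh extends this to unbounded time intervals.

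**Corollary 1.** *Let $0<\epsilon\le V\tau$. There is a deterministic prox-prox method, whose number of calls is at most an absolute constant times the expression in (2), that outputs a curve $\hat X$ with $\|\hat X(t)-X(t)\|\le\epsilon$ for all finite $t\in[0,T]$ on every instance in $\mathcal P(\mu,V,R)$.*

**Discussion.** For $n=1$ and $u_0=0$, FLT is the Lie–Trotter formula. In general, the inner loop is the FDR recursion for $f$ and $g+\frac1{2h}\|\cdot-z\|^2$, with reciprocal stepsizes $0,1/h,2/h,\dots$. For this modulus, FDR would use increments of $2/h$.

The half of the strong convexity that is not spent on acceleration makes the errors of successive time steps add *in squares*. The accumulated splitting error is therefore $\sqrt K\,hR/n$ instead of order $KhR/n$.

### 2.1 Proof of Theorem 1

We first analyze one time step. Define the weights

$$\beta_k=\frac{2k-1}{n^2}\quad(1\le k\le n),\qquad \alpha_k=\frac{2k}{n^2}\quad(1\le k<n),\qquad\alpha_n=\frac1n.$$

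Each family sums to one. Let $\bar y=\sum_k\beta_ky_k$ and $\bar x=\sum_k\alpha_kx_k$.

**Lemma 1.** *For all $x\in\operatorname{dom}F$ and $u\in\mathbb R^d$,*

$$\|x_n-x\|^2-\|z-x\|^2+\|\bar y-z\|^2+2h\big[f(\bar x)+g(\bar y)+\langle u,\bar x-\bar y\rangle-F(x)\big]\le\frac{h^2}{n^2}\|u_0-u\|^2.$$

*Proof.* The optimality conditions of the two proximal steps give

$$q_k:=b_k+(z-y_k)/h\in\partial g(y_k),\qquad -u_k\in\partial f(x_k).$$

Define

$$\mathcal V_k=\|h(u_k-u)+k(x_k-x)\|^2,\qquad\mathcal W_k=\|h(u_k-u)-k(x_k-x)\|^2.$$

The second and fourth lines of (FLT) imply

$$\mathcal V_{k-1}=\|h(b_k-u)+(k-1)(y_k-x)\|^2,\qquad\mathcal W_k=\|h(b_k-u)-k(y_k-x)\|^2.$$

Expanding the squares and using $hb_k=hq_k+y_k-z$, we obtain

$$\begin{aligned}
\mathcal V_{k-1}-\mathcal W_k&=(2k-1)\big[2h\langle b_k-u,y_k-x\rangle-\|y_k-x\|^2\big]\\
&=(2k-1)\big[2h\langle q_k-u,y_k-x\rangle+\|y_k-z\|^2-\|z-x\|^2\big],\\
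\mathcal W_k-\mathcal V_k&=4kh\langle u-u_k,x_k-x\rangle,\\
\mathcal W_n&\ge n^2\|x_n-x\|^2+2nh\langle u-u_n,x_n-x\rangle.
\end{aligned}$$

Add the first identity for $k=1,\dots,n$, the second for $k=1,\dots,n-1$, and the last inequality. The left sides sum to $\mathcal V_0=h^2\|u_0-u\|^2$. After division by $n^2$,

$$\begin{aligned}
\frac{h^2}{n^2}\|u_0-u\|^2\ge{}&\|x_n-x\|^2-\|z-x\|^2+\sum_k\beta_k\|y_k-z\|^2\\
&+2h\sum_k\beta_k\langle q_k-u,y_k-x\rangle+2h\sum_k\alpha_k\langle u-u_k,x_k-x\rangle.
\end{aligned}$$

Finally, use $\langle q_k,y_k-x\rangle\ge g(y_k)-g(x)$ and $\langle-u_k,x_k-x\rangle\ge f(x_k)-f(x)$, followed by Jensen's inequality. ∎

Now put $a=jh$, $z=z_j$, and $x=X(a+h)$. For almost every $t\in(a,a+h)$, the inclusions in (3) give

$$f(\bar x)+g(\bar y)+\langle U(t),\bar x-\bar y\rangle\ge F(X(t))-\langle\dot X(t),\bar y-X(t)\rangle.$$

Moreover,

$$\|\bar y-z\|^2-2h\langle\dot X(t),\bar y-z\rangle\ge-h^2v(t)^2.$$

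Lemma 1 with $u=U(t)$ therefore yields

$$\|z_{j+1}-x\|^2-\|z-x\|^2\le2h\langle\dot X(t),z-X(t)\rangle+2h\big[F(x)-F(X(t))\big]+h^2v(t)^2+\frac{h^2R^2}{n^2}.$$

Average this inequality over $t\in(a,a+h)$. The first term on the right averages to $\|z-X(a)\|^2-\|z-x\|^2$. By Fact 1, the second averages to $-2\int_a^{a+h}(t-a)v(t)^2\,dt$. With $e_j=\|z_j-X(jh)\|$, we get

$$e_{j+1}^2-e_j^2\le\int_a^{a+h}\big(h-2(t-a)\big)v(t)^2\,dt+\frac{h^2R^2}{n^2}.$$

The weight $h-2(t-a)$ is positive on the first half of the interval and negative on the second, with integrals $\pm h^2/4$. Since $v$ is nonincreasing,

$$e_{j+1}^2-e_j^2\le\frac{h^2}{4}\big(v(a)^2-v(a+h)^2\big)+\frac{h^2R^2}{n^2}.$$

Summing over the time steps proves the theorem. ∎

### 2.2 Proof of Corollary 1

Divide time into epochs $[i\tau,(i+1)\tau]$ for $i=0,1,\dots$, and set

$$V_i=Ve^{-i},\qquad\epsilon_i=\frac\epsilon4e^{-i/6},\qquad K_i=\left\lceil\frac{V_i\tau}{\epsilon_i}\right\rceil,\qquad n_i=\left\lfloor\frac{R\tau}{\epsilon_i\sqrt{K_i}}\right\rfloor+1.$$

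Starting from $x_0$, perform $K_i$ steps of $S_{\tau/K_i,\,n_i}$ in epoch $i$. Stop before the first epoch with $i\tau\ge T$ or $V_i\tau\le\epsilon_i$. Let $\hat X(t)$ be the iterate at the latest computed grid point not exceeding $t$.

Epochs with $i\ge1$ are run only if $\tau=1/\mu$, so the speed in epoch $i$ is at most $V_i$ by Fact 1. By Theorem 1, this epoch increases the squared error by at most $\frac54\epsilon_i^2$. The error at every grid point is thus at most $(\frac54\sum_i\epsilon_i^2)^{1/2}<0.53\,\epsilon$.

Within one time step, the flow moves at most $V_i\tau/K_i\le\epsilon/4$. If the method stops before epoch $i$ with $i\tau<T$, then $i\geq1$ and $\tau=1/\mu$, and the remaining length of the trajectory is at most $V_i\tau\le\epsilon/4$. This proves the error bound.

Every executed epoch has $V_i\tau>\epsilon_i$, hence $K_i\le8(V\tau/\epsilon)e^{-5i/6}$. Consequently,

$$K_in_i\le K_i+\frac{R\tau\sqrt{K_i}}{\epsilon_i}\le8\frac{V\tau}{\epsilon}e^{-5i/6}+12\frac{R\tau}{\epsilon}\sqrt{\frac{V\tau}{\epsilon}}\,e^{-i/4}.$$

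Summing over $i$ proves the bound on the number of calls. ∎

## 3 Matching lower bound

One zero-chain can hide the solution of one implicit time step. To obtain (2), we need a separate chain for every time step, and we must prevent a method from advancing all of them with a single call. We do this first under a span condition, which we then remove.

### 3.1 Proximal span condition

Take $x_0=u_0=0$. A method satisfies the *proximal span condition* of [5] if every query point, and the output, lies in the span of the earlier residuals. A residual is a query point minus the oracle's answer.

Throughout this section, $\mu\tau\le1$, $K$ is a positive integer, and

$$r=\big\lfloor6(R/V)\sqrt K\big\rfloor,\qquad m=2r+1\ge\max\big\{1,\ 6(R/V)\sqrt K\big\}.$$

**Theorem 2.** *There is an instance $(f,g,0,0)\in\mathcal P(\mu,V,R)$ on $\mathbb R^{Km+1}$, in which $f$ is $R$ times the distance to a subspace, with the following property. If a method satisfies the proximal span condition and calls the oracle of $g$ at most $Km/8$ times, then its output $\hat x$ satisfies*

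$$\|\hat x-X(\tau)\|>\frac{V\tau}{62K}.$$

*The number of calls to the oracle of $f$ is unrestricted.*

### 3.2 Proof of Theorem 2

Replacing each function $\phi\in\{f,g\}$ by $\phi(V\tau\,\cdot)/(V^2\tau)$ replaces the flow by $X(\tau\,\cdot)/(V\tau)$ and the parameters $(\mu,V,R)$ by $(\mu\tau,1,R/V)$. We may therefore assume $V=\tau=1$ and $\mu\le1$. Set

$$h=\frac1K,\qquad\theta=\frac h{256},\qquad\kappa=\sqrt{\frac\theta m},\qquad\lambda=m\kappa,\qquad c_j=\frac45-\frac{jh}{10}\quad(1\le j\le K).$$

Write points as $x=(s,w_1,\dots,w_K)$, with a *clock* $s\in\mathbb R$ and *blocks* $w_j\in\mathbb R^m$. Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector.

We first prescribe the trajectory. Call $((j-1)h,jh)$ *phase $j$*. On $[0,1]$, let

$$X(t)=\big(s(t),\ \omega_1(t)\mathbf 1,\dots,\omega_K(t)\mathbf 1\big)$$

be the continuous curve with $X(0)=0$ that satisfies, in phase $j$,

$$\dot s=c_j-\mu s,\qquad\dot\omega_j=\kappa-\mu\omega_j,\qquad\dot\omega_i=-\mu\omega_i\quad(i\ne j).\tag{5}$$

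We have $c_j\ge0.7$ and $\mu s(t)\le\frac45(1-e^{-1})<0.51$. Also, $\omega_i(1)=\kappa\int_{(i-1)h}^{ih}e^{-\mu(1-t)}dt$. It follows that

$$\dot s\ge\tfrac16,\qquad0\le\omega_i\le\kappa h,\qquad|\dot\omega_i|\le\kappa,\qquad\omega_i(1)\ge\kappa h/e.\tag{6}$$

Next, define

$$\Delta=\{p\in\mathbb R^m:\kappa h\ge p_1\ge\dots\ge p_m\ge0\},\qquad\psi(p)=\sum_{i=1}^m(-1)^ip_i.$$

Grouping consecutive terms shows that $-\kappa h\le\psi\le0$ on $\Delta$. Since $m$ is odd, $\psi(\mathbf 1)=-1$. Put $s_j=s(jh)$, and define affine functions by

$$\ell_1(s)=-c_1s,\qquad\ell_{j+1}(s)=\ell_j(s)+\frac h{10}(s-s_j)-\lambda\omega_j(jh).$$

Then $\ell_j$ has slope $-c_j$. Let

$$L_j(x)=\ell_j(s)+\lambda\psi(w_j),\qquad E=\{x:w_{j,2i-1}=w_{j,2i}\text{ for }1\le j\le K,\ 1\le i\le r\}.$$

The worst-case functions are

$$f(x)=R\operatorname{dist}(x,E),\qquad g(x)=\frac\mu2\|x\|^2+\max_{1\le j\le K}L_j(x)+\sum_{j=1}^K\delta_\Delta(w_j).$$

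An index is *active* at $x$ if it attains the maximum.

**Lemma 2.** *At most two indices are active at any point of $\operatorname{dom}g$. During phase $j$, the index $j$ is active at $X(t)$.*

*Proof.* By definition,

$$L_{i+1}(x)-L_i(x)=\frac h{10}(s-s_i)-\lambda\omega_i(ih)+\lambda\big(\psi(w_{i+1})-\psi(w_i)\big).\tag{7}$$

On $\operatorname{dom}g$, this differs from $\frac h{10}(s-s_i)$ by at most $2\lambda\kappa h=2\theta h=h^2/128$.

Suppose that $i$ and $i'\ge i+2$ are both active. Then $L_{i+1}\le L_i$ and $L_{i'}\ge L_{i'-1}$, so

$$\frac h{10}(s_{i'-1}-s_i)\le\frac{h^2}{64}.$$

By (6), the left side is at least $h^2/60$, a contradiction. This proves the first claim.

Along $X(t)$, the expression (7) vanishes at $t=ih$, because $\omega_{i+1}(ih)=0$. By (6), its time derivative is at least

$$\frac h{60}-2\lambda\kappa=\frac h{60}-\frac h{128}>0.$$

During phase $j$, it is therefore positive for $i<j$ and negative for $i\ge j$. Hence $j$ is active. ∎

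**Lemma 3.** *The instance $(f,g,0,0)$ belongs to $\mathcal P(\mu,1,R)$, and its flow on $[0,1]$ is given by (5).*

*Proof.* Let $\sigma=(-1,1,\dots,-1,1,0)\in\mathbb R^m$. During phase $j$, let $U(t)$ equal $\lambda\sigma$ in block $j$ and zero elsewhere. Then $U(t)\perp E$, and

$$\|U(t)\|^2=2rm\theta\le\frac{6r^2}{256K}\le R^2.$$

Since $X(t)\in E$, we have $-U(t)\in\partial f(X(t))$.

For $p\in\Delta$, the last entry is the smallest, so

$$\lambda\psi(p)=\lambda\langle\sigma,p\rangle-\lambda p_m\ge\langle\lambda\sigma-\kappa\mathbf 1,p\rangle,$$

with equality when $p$ is a multiple of $\mathbf 1$. Thus the affine function

$$\Lambda(x)=\ell_j(s)+\langle\lambda\sigma-\kappa\mathbf 1,w_j\rangle$$

is a global minorant of $g-\frac\mu2\|\cdot\|^2$. By (6) and Lemma 2, the two agree at $X(t)$. Together with (5), this gives

$$U(t)-\dot X(t)=\mu X(t)+\nabla\Lambda\in\partial g(X(t)).$$

Hence $X$ solves (1) on $[0,1]$. Letting $t\downarrow0$ and using closedness of $\partial F$ shows that $\partial F(0)\neq\varnothing$. By uniqueness, $X$ is the flow, and $v(0)^2=c_1^2+\theta<1$. Since $f$ is $R$-Lipschitz, (3) also holds for $t>1$. ∎

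For a vector $\mathbf k=(k_1,\dots,k_K)$ of nonnegative integers, define

$$S(\mathbf k)=\{x:w_{j,i}=0\text{ whenever }i>2k_j\}.$$

**Lemma 4.** *Let $z\in S(\mathbf k)$ and $\gamma>0$. Then $\operatorname{prox}_{\gamma f}(z)\in S(\mathbf k)$. Moreover, $\operatorname{prox}_{\gamma g}(z)\in S(\mathbf k')$, where $\mathbf k'$ is obtained by adding one to at most two entries of $\mathbf k$.*

*Proof.* The point $\operatorname{prox}_{\gamma f}(z)$ lies on the segment from $z$ to its projection onto $E$. That projection averages the pairs $(2i-1,2i)$ in each block, so it preserves $S(\mathbf k)$.

Let $y=\operatorname{prox}_{\gamma g}(z)$. It minimizes $\max_iL_i+\Phi$ over $\operatorname{dom}g$, where

$$\Phi=\frac\mu2\|\cdot\|^2+\frac1{2\gamma}\|\cdot-z\|^2.$$

Fix $j$ and $l\ge2k_j$. Obtain $y^{(l)}$ from $y$ by setting the entries of block $j$ beyond position $l$ to zero. This point lies in $\operatorname{dom}g$, and $L_i(y^{(l)})=L_i(y)$ for $i\ne j$. If $y^{(l)}\ne y$, then $\Phi$ strictly decreases along the segment from $y$ to $y^{(l)}$.

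*Case 1: $j$ is inactive at $y$.* Take $l=2k_j$. Near $y$, the maximum is constant along the segment. Optimality forces $y^{(l)}=y$.

*Case 2: $j$ is active at $y$.* Take $l=2k_j+1$, and let $p$ be block $j$ of $y$. Since $l$ and $m$ are odd,

$$L_j(y)-L_j(y^{(l)})=\lambda\big[(p_{l+1}-p_{l+2})+\dots+(p_{m-1}-p_m)\big]\ge0,$$

where the sum is empty if $l\ge m$. The maximum does not increase, so again $y^{(l)}=y$.

By Lemma 2, Case 2 occurs for at most two indices. ∎

Start from $\mathbf k=0$. By Lemma 4 and induction, a method as in Theorem 2 has its output in some $S(\mathbf k)$ with $\sum_jk_j\le Km/4$. At least $Km/2$ block coordinates vanish on this subspace. By (6),

$$\operatorname{dist}\big(X(1),S(\mathbf k)\big)^2\ge\frac{Km}{2}\cdot\frac{\kappa^2h^2}{e^2}=\frac{h^2}{512e^2}>\frac{h^2}{62^2}.\tag{8}$$

This proves Theorem 2. ∎

### 3.3 Extension to all deterministic methods

**Theorem 3.** *Let $d\ge Km+2N+2$ and $x_0,u_0\in\mathbb R^d$. Consider a deterministic $N$-step prox-prox method that calls the oracle of $g$ at most $Km/8$ times. There is an instance $(f,g,x_0,u_0)\in\mathcal P(\mu,V,R)$ on which its output satisfies*

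$$\|\hat x-X(\tau)\|>\frac{V\tau}{62K}.$$

*Proof.* Translating both functions and adding opposite linear terms reduces the claim to $x_0=u_0=0$. Each modified proximal operator costs one call to the original. Rescale as before, and let $f,g$ be the functions of Section 3.2.

For $Q\in\mathbb R^{d\times(Km+1)}$ with orthonormal columns, put $P=I-QQ^\top$ and

$$f_Q(x)=f(Q^\top x),\qquad g_Q(x)=g(Q^\top x)+\frac\mu2\|Px\|^2.$$

This instance belongs to the same class, with flow $QX$ and dual trajectory $QU$. The proximal problems separate:

$$\begin{aligned}
\operatorname{prox}_{\gamma f_Q}(z)&=Q\operatorname{prox}_{\gamma f}(Q^\top z)+Pz,\\
\operatorname{prox}_{\gamma g_Q}(z)&=Q\operatorname{prox}_{\gamma g}(Q^\top z)+\frac{Pz}{1+\gamma\mu}.
\end{aligned}\tag{9}$$

We choose $Q$ while running the method. We maintain a vector $\mathbf k$, initially zero, and keep fixed exactly those columns that correspond to the free coordinates of $S(\mathbf k)$. Initially, only the clock column is fixed.

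Given a query $z$, let $\tilde z\in S(\mathbf k)$ list its inner products with the fixed columns. Evaluate the requested proximal operator of $f$ or $g$ at $\tilde z$, and enlarge $\mathbf k$ according to Lemma 4. Choose any new columns orthonormal, and orthogonal to the old columns and to all queries so far, including $z$. Answer by (9) with $Q^\top z=\tilde z$. This answer involves only columns that are already fixed.

Once the method outputs $\hat x$, choose the remaining columns in the same way, also orthogonal to $\hat x$. The bound on $d$ makes all these choices possible.

For the final $Q$, every query satisfies $Q^\top z=\tilde z$. The simulated run is therefore the true run on $(f_Q,g_Q)$. Moreover, $Q^\top\hat x\in S(\mathbf k)$ with $\sum_jk_j\le Km/4$. Since

$$\|\hat x-QX(1)\|\ge\|Q^\top\hat x-X(1)\|,$$

the claim follows from (8). ∎

**Corollary 2.** *Let $0<\epsilon\le V\tau/62$. The least $N$ for which, in every dimension, some deterministic $N$-step prox-prox method approximates $X$ on $[0,T]$ to accuracy $\epsilon$ throughout $\mathcal P(\mu,V,R)$ has the order (2). The same holds if only $X(\tau)$ is required.*

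*Proof.* Corollary 1 gives the upper bound. For the lower bound, apply Theorem 3 with

$$K=\left\lfloor\frac{V\tau}{62\epsilon}\right\rfloor\ge\frac{V\tau}{124\epsilon}.$$

Accuracy $\epsilon$ at time $\tau$ then requires

$$2N>\frac{Km}8\ge\frac18\max\left\{K,\ \frac{6R}{V}K^{3/2}\right\}.\qquad∎$$

## 4 Conclusion

The optimal squared error for following a nonsmooth convex gradient flow with two proximal oracles has order $N^{-4/3}$. It lies strictly between the $N^{-1}$ of product formulas and the $N^{-2}$ that FDR attains for the minimizer. It is achieved by dividing the strong convexity of an implicit step equally between acceleration and stability.

Our bounds do not identify the leading constant. The lower bound concerns deterministic methods in high dimension. The upper bound uses function values in its analysis, so it does not cover general monotone operators.

## Appendix A. Product formulas cannot exceed order 1/2

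Consider any composition of $2N$ proximal operators of $f$ and $g$ in which the stepsizes of $g$ sum to $T$. This condition is necessary for the formula to be exact on linear functions.

Let $a_1,a_2\in\mathbb R^2$ be unit vectors at an acute angle $\varphi$ with $\sin^2\varphi=1/(2N)$. Take

$$f=\delta_{\mathbb Ra_1},\qquad g=\delta_{\mathbb Ra_2}-R\sin\varphi\,\langle a_2,\cdot\rangle,\qquad x_0=u_0=0.$$

The flow is $X\equiv0$, and (3) holds with a constant vector $U\perp a_1$ of norm $R$.

Every iterate is a nonnegative multiple of $a_1$ or $a_2$. Each factor multiplies this coefficient by $1$ or $\cos\varphi$, and a factor $\operatorname{prox}_{\gamma g}$ then adds $\gamma R\sin\varphi$. The final error is therefore at least

$$RT\sin\varphi\,\cos^{2N}\varphi=\frac{RT}{\sqrt{2N}}\left(1-\frac1{2N}\right)^N\ge\frac{RT}{\sqrt{8N}}.$$

## Appendix B. Two Lipschitz functions

Suppose that $f$ and $g$ are $L$-Lipschitz, and take $\mu=0$ and $u_0=0$. Then (4) applies with $V=2L$ and $R=L$. The choice $K=\lfloor N^{2/3}\rfloor$ and $n=\lfloor N^{1/3}\rfloor$ gives error $\mathcal O(LTN^{-2/3})$.

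For the lower bound, take $\mu=0$ in Section 3.2 and replace $g$ by

$$G(x)=\inf_y\{g(y)+(1+R)\|x-y\|\}.$$

This function is convex and $(1+R)$-Lipschitz. Every subgradient of $g$ with norm at most $1+R$ is a subgradient of $G$ at the same point. Since $\|U-\dot X\|\le1+R$, Lemma 3 remains valid.

The point $\operatorname{prox}_{\gamma G}(z)$ lies on the segment from $z$ to a minimizer $y$ of $g(y)+H(\|y-z\|)$, where

$$H(\rho)=\min_{0\le a\le\rho}\left\{(1+R)(\rho-a)+\frac{a^2}{2\gamma}\right\}.$$

Such a minimizer exists because $\Delta$ is compact and $c_j<1$. As $H$ is strictly increasing, the proof of Lemma 4 applies to $y$ with $\Phi=H(\|\cdot-z\|)$. Theorems 2 and 3 therefore hold with $G$ in place of $g$.

Undo the scaling with $V=R=L/2$ and $\tau=T$, so that both functions are $L$-Lipschitz. Take $K=\lceil(3N)^{2/3}\rceil$, which gives $Km/8\ge2N$. In sufficiently high dimension, every deterministic $N$-step prox-prox method then has worst-case error greater than

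$$\frac{LT}{124\,\lceil(3N)^{2/3}\rceil}.$$
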